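# Adaptive Event-triggered Control of Strict-feedback Systems With Time-varying Parameters: Logarithmically Many Events Suffice and Are Needed in the Worst Case

Claude

*Autonomous unpublished manuscript*

## Summary

We determine how often the input of an uncertain strict-feedback system of order $n\ge2$ must be updated. The drifts are unknown and locally linearly bounded. The control coefficients are unknown, locally bounded, locally bounded away from zero, and of unknown constant sign. Both may vary arbitrarily fast in time. Assuming exact state measurement, we construct one Zeno-free sample-and-hold controller that, for every such plant and initial state, drives state and input to zero at a prescribed exponential rate with $O(\log T)$ events in $[0,T]$. In the worst case, no deterministic controller can keep state and input bounded with a count of smaller order. For $n=2$ the optimal count is $(2+o(1))\log_2T$. These counts require some inter-event times to shrink. If inter-event times must be at least a constant multiple of $e^{-\ell(t)}$, with $\ell\ge1$ nondecreasing, the optimal order is $\log T+\int_0^Tdt/\ell(t)$.

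## 1 Introduction

The purpose of event-triggered control is to make input updates rare. The usual guarantee is that events do not accumulate, or that they are separated by a positive dwell time. The second property bounds the number $N(T)$ of events in $[0,T]$ by $O(T)$, which is also the order achieved by periodic sampling.

Guarantees of this kind are available for many uncertain nonlinear systems. Adaptive event-triggered designs for constant parameters were given in [1, 2], and a switching design in [3]. Funnel and prescribed performance controllers [4–6] need no plant model. The continuous-time controller in [6] also allows an unknown control direction and exponential convergence. Event-triggered controllers of this type were developed by Hua et al. [7] and, for first-order systems, by Schaa and Berger [8]. For known linear plants, the timing of events can be used to make the sensor data rate arbitrarily small [9, 10], and the cost of limited timing resolution was quantified in [11].

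Rapidly varying parameters are harder to handle, because past data do not predict them. Chen and Astolfi [12] treated them by congelation of variables. Ye et al. [13] obtained exponential convergence under an unknown control gain, with continuous actuation. Ning et al. [14] studied event-triggered prescribed-time control. Our starting point is the theorem of Tan, Wu and Liu [15], which asserts global asymptotic convergence without Zeno behavior when the range of the parameters is unknown. It requires known regressors, unit virtual control coefficients, a known control direction and a known upper bound on the input gain. It gives no convergence rate. To our knowledge, no sublinear bound on $N(T)$ has been proved for this class of plants.

Three questions arise: i) can the prior knowledge required in [15] be removed while a convergence rate is imposed; ii) how slowly can $N(T)$ grow; and iii) how many additional events does a dwell-time requirement cost?

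Our controller has three components: (1) a funnel feedback that brings the state close to the origin; (2) a *sweep* of $n$ constant pulses that annihilates the coordinates one after another, up to a small error; and (3) a switching logic that tunes the sweep and inserts long rests. The first combines the recursion of [5] with the surjective gain of [6]. The tuning follows the classical idea of switching until failures stop [16]. For $n=2$ the sweep resembles the twisting algorithm [17], with an amplitude ratio that may diverge. The new ingredients are the general sweep, its scheduling and the lower bound. Under Assumptions 1 and 2 below and exact state measurement, the contributions are as follows.

- A controller that knows only the order of the plant achieves $|x(t)|+|u(t)|\le C|x(0)|e^{-\lambda t}$ for any chosen $\lambda>0$. The constant $C$ is uniform over bounded sets of initial states.
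- It uses $O(\log T)$ events, and this order is optimal in the worst case, already for the plants of [15]. For our class, the best constant in front of $\log T$ is $2/\log2$ when $n=2$. In general it lies between $2^n-2$ and $n2^{n-1}$.
- For every nonincreasing dwell-time profile, imposed up to a plant-dependent factor, we find the optimal worst-case order of $N(T)$. A positive dwell time is included.

Section 2 formulates the problem, and Section 3 constructs the controller. Section 4 proves the upper and lower bounds. Section 5 works out the second-order case, and Section 6 concludes.

*Notations:* $|\cdot|$ is the maximum norm, $\underline x_i=(x_1,\dots,x_i)$, and $\log$ is the natural logarithm. We put $\operatorname{sgn}0=1$ and $r^+=\max(r,0)$. Empty products equal one. Unnumbered constants $C$ may change from line to line. Throughout,
$$p=2^{n-1},\qquad \kappa=\frac p{p-1},\qquad\text{so that}\quad p-1<\frac1{\log\kappa}<p .$$

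## 2 System description and preliminaries

### 2.1 Problem formulation

For $n\ge2$, consider
$$\dot x_i=g_i(t,\underline x_i)\,x_{i+1}+f_i(t,\underline x_i),\qquad i=1,\dots,n,\qquad x_{n+1}=u. \tag{1}$$
The unknown functions $f_i,g_i$ are measurable in $t$ and locally Lipschitz in the state, uniformly on bounded time intervals. The following conditions hold for some unknown nondecreasing function $L:(0,\infty)\to[1,\infty)$.

**Assumption 1.** If $t\ge0$ and $|\underline x_i|\le R$, then $|f_i(t,\underline x_i)|\le L(R)|\underline x_i|$.

**Assumption 2.** There are unknown signs $\varsigma_i\in\{-1,1\}$ such that $1/L(R)\le\varsigma_ig_i(t,\underline x_i)\le L(R)$ whenever $t\ge0$ and $|\underline x_i|\le R$.

**Remark 1.** The plants of [15] have $f_i=\phi_i^\top(\underline x_i)\theta(t)$, $g_1=\dots=g_{n-1}=1$ and $g_n=b(t)$. There $\phi_i$ is smooth with $\phi_i(0)=0$, $\theta$ is bounded, and $b$ is bounded, of constant sign and bounded away from zero. Such plants satisfy both assumptions.

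The next lemma is needed only for the lower bound. It is an elementary quantitative Sard estimate in the spirit of [18].

**Lemma 1.** *Let $\chi_0,\dots,\chi_q$ be positive smooth functions on $[0,s_0]$, with $q\ge1$. There is $C$ with the following property. For all $a\in\mathbb R^{q+1}$ and $c\in(0,1)$, the set of $\beta\in[1,2]^{q+1}$ for which $P(s)=\sum_{j=0}^q\beta_ja_js^j\chi_j(s)$ satisfies*
$$|P(s)|+s|P'(s)|<c\max_j|a_j|s^j \tag{2}$$
*at some $s\in(0,s_0]$ has measure at most $C\sqrt c$.*

*Proof:* We may assume that $c$ is small. Fix $k$ with $a_k\ne0$, and let $J_k\subset(0,s_0]$ be the interval on which the maximum in (2) is attained at $j=k$. Fix all $\beta_j$ with $j\ne k$, and write
$$\frac{P(s)}{a_ks^k\chi_k(s)}=\beta_k+Q(s),\qquad w_j(s)=\Big|\frac{a_j}{a_k}\Big|s^{j-k},\qquad \partial=s\frac d{ds}.$$
The function $Q$ does not depend on $\beta_k$. On $J_k$ we have $w_j\le1$ and $|Q|+|\partial^2Q|\le C_0\max_{j\ne k}w_j$, where $C_0\ge1$ is independent of $a$ and $\beta$.

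If (2) holds at $s\in J_k$, then $|\beta_k+Q(s)|+|\partial Q(s)|\le Cc$. Hence $|Q(s)|\ge1/2$, so $w_j(s)\in[1/(2C_0),1]$ for some $j\ne k$. Such points lie in $q$ subintervals of $J_k$, each of length at most $\log(2C_0)$ in the variable $\log s$.

Split these subintervals into $O(c^{-1/2})$ pieces of length at most $\sqrt c$ in that variable. If a piece contains a point with $|\partial Q|\le Cc$, then $Q$ varies by $O(c)$ on it, by Taylor's formula. So the values of $\beta_k$ for which (2) holds somewhere in a given piece lie in an interval of length $O(c)$. Sum over the pieces, integrate over the other $\beta_j$, and sum over $k$. ∎

### 2.2 Event-triggering mechanism

A *controller* is a deterministic rule that uses the state history up to the present time to select event times $0=t_0<t_1<\cdots$ and values $u_k$. The input is
$$u(t)=u_k,\qquad t\in[t_k,t_{k+1}),$$
with $t_{k+1}=\infty$ if $t_k$ is the last event. As in [15], the state is monitored continuously and transmissions to the actuator are counted:
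$$N(T)=\#\{k:t_k\le T\}.$$

A *dwell profile* is a nondecreasing function $\ell:[0,\infty)\to[1,\infty)$, or $\ell\equiv\infty$. It represents the requirement that $t_{k+1}-t_k\ge c\,e^{-\ell(t_k)}$ for some $c>0$. Thus $\ell\equiv1$ asks for a positive dwell time, and $\ell\equiv\infty$ imposes nothing. Put
$$I(T)=\int_0^T\frac{dt}{\ell(t)} .$$

**Remark 2.** In [15], a continuous signal $u_e$ is transmitted whenever $|u-u_e|$ reaches a fixed threshold $\gamma_u$. Then $u_k\in u_e(0)+\gamma_u\mathbb Z$, so $u$ stays away from zero unless $u_e(0)\in\gamma_u\mathbb Z$. Outside that exceptional case, $x\to0$ implies that $\dot x_n$ eventually has constant sign on each hold and is bounded away from zero. The inter-event times must then tend to zero, and $N(T)/T\to\infty$. A different mechanism is therefore needed.

## 3 Event-triggered controller design

The design data are $n$, a rate $\lambda>0$ and a dwell profile $\ell$. If $x(0)=0$, we apply $u\equiv0$, which gives $x\equiv0$. Otherwise let
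$$E(t)=|x(0)|e^{-\lambda t}.$$
For the analysis only, fix $R\ge|x(0)|$. A constant is called *uniform* if it depends only on $n$, $\lambda$, $R$ and the function $L(\cdot)$.

### 3.1 Recovery by funnel feedback

A *recovery* starts at a time $t_*$ at which $|x|\le E$ and the held input satisfies $|u|\le E$. Define
$$\psi(t)=2^{n+2}E(t)e^{-(t-t_*)},\qquad H(z)=\frac z{1-z^2}\cos\frac1{1-z^2}\quad(|z|<1),$$
$$z_0=0,\qquad z_i=\frac{x_i}\psi-H(z_{i-1}),\quad i=1,\dots,n+1 .$$
The input is not changed at $t_*$. A *trigger instant* occurs whenever $|z_{n+1}|$ reaches $1$. At that instant either the recovery is ended, or $u=\psi H(z_n)$ is transmitted, which resets $z_{n+1}$ to zero.

**Lemma 2.** *The solution exists as long as the recovery lasts. For a uniform constant $C_1$,*
$$|x(t)|+|u(t)|\le C_1E(t)e^{-(t-t_*)}, \tag{3}$$
*and each trigger instant comes at least $1/C_1$ after $t_*$ and after the preceding trigger instant.*

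*Proof:* Since $|H(z)|\le2|z|$ for $|z|\le1/2$, induction gives $|z_i(t_*)|\le(2^i-1)2^{-n-2}<1/2$ for $i\le n+1$. Work on the maximal interval on which the solution exists and $|z_1|,\dots,|z_n|<1$. On it, $|z_{n+1}|\le1$. Put $y_i=x_i/\psi=z_i+H(z_{i-1})$.

We show by induction on $i\le n$ that $|z_i|\le r_i<1$ and $|\dot z_i|\le C$, with uniform constants. Suppose this holds for all smaller indices. Then $\underline y_i$ is uniformly bounded. As $\psi\le2^{n+2}R$, we get $|\underline x_i|\le R_i$ for a uniform $R_i$, and $|f_i|/\psi\le L(R_i)|\underline y_i|$. Therefore
$$\dot z_i=g_iH(z_i)+\Delta_i,\qquad \Delta_i=g_iz_{i+1}+\frac{f_i}\psi+(\lambda+1)y_i-H'(z_{i-1})\dot z_{i-1},$$
where $|\Delta_i|\le\bar\Delta_i$ for a uniform $\bar\Delta_i$.

The function $H$ is odd, and it is unbounded in both directions as $z\uparrow1$. Choose $r_i\in(1/2,1)$ with $\varsigma_iH(r_i)<-L(R_i)(\bar\Delta_i+1)$. Then, almost everywhere, $\dot z_i\le-1$ when $z_i$ is near $r_i$, and $\dot z_i\ge1$ when $z_i$ is near $-r_i$. Hence $|z_i|\le r_i$, which also bounds $\dot z_i$. Taking the worse of the two signs $\varsigma_i$ makes these bounds uniform.

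It follows that $y_1,\dots,y_{n+1}$ are uniformly bounded, which proves (3). Between events, $\dot z_{n+1}=(\lambda+1)y_{n+1}-H'(z_n)\dot z_n$ is uniformly bounded. Since $z_{n+1}$ must move by at least $1/2$ before each trigger instant, the separation follows. Events do not accumulate and $(z_1,\dots,z_n)$ stays in a compact subset of $(-1,1)^n$, so the solution can be continued. ∎

### 3.2 Contraction by a sweep of pulses

A sweep has three parameters: an integer $m\ge3$, a *depth* $d\ge1$ and a *gain* $\gamma\in(0,d/(p-1)]$. Let
$$X(t)=m^{2p}\,\frac{|x(t)|}{E(t)},\qquad \sigma_i(m)=(-1)^{\lfloor m/2^{i-1}\rfloor}.$$
Every sign pattern $(\sigma_1,\dots,\sigma_n)$ occurs among any $2^n$ consecutive values of $m$.

The sweep starts at a time $t_\circ$ with $X(t_\circ)\le e^{-d}$. Its time scales and amplitudes are
$$\tau_1=\frac1m,\qquad \tau_2=\frac{e^{-\gamma}}{m^2},\qquad \tau_{i+1}=\tau_i^2\quad(2\le i\le n),$$
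$$A_1=m^{-2p}e^{-d}E(t_\circ),\qquad A_{i+1}=A_i/\tau_i\quad(1\le i\le n).$$
Thus $|x(t_\circ)|\le A_1$. Put $h=\tau_{n+1}$ and $\eta=A_1e^{-\gamma}/m$. Direct computation gives
$$h=m^{-2p}e^{-p\gamma},\qquad A_i\tau_i=\eta\quad(2\le i\le n+1),\qquad A_{n+1}=\frac{e^{(p-1)\gamma-d}}mE(t_\circ)\le\frac{E(t_\circ)}m. \tag{4}$$
The weights $W_{ij}=A_i\tau_i^{-(j-i)^+}$, for $i\le n$ and $j\le n+1$, are nondecreasing in both indices, because $\tau_{i+1}\le\tau_i\le1$. The largest is $W_{n,n+1}=A_{n+1}$.

***Pulse $i$*** $(i=1,\dots,n)$: At its starting time $t'$, put $\epsilon=\operatorname{sgn}x_i(t')$ and transmit
$$u=-\epsilon\,\sigma_i(m)\,W_{i,n+1}.$$
The pulse ends at the first $t\ge t'+h$ with $\epsilon x_i(t)\le0$. If $i<n$, pulse $i+1$ starts at that time.

The sweep is *aborted* as soon as $|x(t)|=E(t)$ or $t=t_\circ+1/\lambda$. It *succeeds* if pulse $n$ ends before an abort and $X\le e^{-d-\gamma}$ at that moment. Otherwise it *fails*. During a sweep $E(t)\ge E(t_\circ)/e$. By (4) and $m\ge3$, every sweep therefore satisfies
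$$|x(t)|\le E(t),\qquad |u(t)|\le E(t). \tag{5}$$

**Lemma 3.** *There is a uniform integer $m_0\ge3$ such that a sweep succeeds whenever $m\ge m_0$ and $\sigma_i(m)=\varsigma_i\cdots\varsigma_n$ for all $i$.*

*Proof:* All estimates are made up to the end or abort of the sweep. By (5), the assumptions apply with $L=L(R)$.

During pulse $i$, put $s=(t-t')/\tau_i$ and $\xi_j=x_j/W_{ij}$ for $j\le n+1$. Then $|\xi_{n+1}|=1$, and
$$\frac{d\xi_j}{ds}=g_j\xi_{j+1}+e_j,\quad|e_j|\le L\tau_i|\xi|\quad(i\le j\le n),\qquad \Big|\frac{d\xi_j}{ds}\Big|\le2L\tau_i|\xi|\quad(j<i). \tag{6}$$
Suppose that $|\xi(0)|\le K_i$, which holds for $i=1$ with $K_1=1$. Then $|\xi(s)|\le K_ie^{2Ls}$. Define uniform constants by
$$s_{n+1}=1,\qquad s_j=s_{j+1}+2L\big(1+K_ie^{2Ls_{j+1}}\big)\quad(j=n,\dots,i),$$
$$S_i=s_i,\qquad K_{i+1}=K_ie^{2LS_i}.$$
Assume $m\ge2L^2K_{n+1}$. Since $\tau_i\le1/m$, we have $|e_j|\le1/(2L)$ for $s\le S_i$.

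We claim that the pulse lasts at most $S_i\tau_i$. Suppose it lasts longer, and put $\zeta_j=-\epsilon\,\varsigma_i\cdots\varsigma_{j-1}\xi_j$ for $j\ge i$. The hypothesis on the signs gives $\zeta_{n+1}=1$. By (6),
$$\frac{d\zeta_j}{ds}\ge|g_j|\zeta_{j+1}-\frac1{2L}\qquad\text{on }[0,S_i].$$
If $\zeta_{j+1}\ge1$ on $[s_{j+1},S_i]$, then $\zeta_j$ increases there at a rate of at least $1/(2L)$. It starts from a value of at least $-K_ie^{2Ls_{j+1}}$, so $\zeta_j\ge1$ on $[s_j,S_i]$. By downward induction, $\zeta_i(S_i)\ge1$. Thus $\epsilon x_i<0$ at time $t'+S_i\tau_i\ge t'+h$, which contradicts the stopping rule.

Hence $|\xi|\le K_{i+1}$ throughout pulse $i$. As $W_{i+1,j}\ge W_{ij}$, the next pulse starts with scaled norm at most $K_{i+1}$, and the argument applies to every pulse.

When pulse $i$ ends, $x_i$ has vanished at some moment in the last $h$ time units. During the pulse $|\dot x_i|\le2LK_{i+1}A_{i+1}$. At its end, therefore,
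$$|x_i|\le2LK_{i+1}A_{n+1}h=2LK_{i+1}\eta .$$
By (6) and (4), each later pulse $k>i$ changes $x_i$ by at most $2LK_{k+1}S_kA_k\tau_k=2LK_{k+1}S_k\eta$.

Consequently, there is a uniform $C_2$ such that the elapsed time is at most $C_2/m$, the state satisfies $|x|\le C_2E(t_\circ)/m$ throughout, and $|x|\le C_2\eta$ after pulse $n$. If also $m>C_2\max(e,\lambda)$, neither abort condition can be reached, and at the end
$$X\le\frac{eC_2}m\,e^{-d-\gamma}\le e^{-d-\gamma}.\qquad∎$$

### 3.3 Controller generation by adaptive switching

At $t=0$, transmit $u=0$, set $m=3$, and go to Step 1.

***Step 1 (recovery):*** Start a recovery. At the first trigger instant with $X\le e^{-1}$, end it, set $d=1$ and $\nu=0$, and go to Step 2.

***Step 2 (sweep):*** At the current time $t_\circ$, set
$$\gamma=\min\Big\{\frac d{p-1},\ \frac{\ell(t_\circ)}p\Big\}. \tag{7}$$
If $\gamma=d/(p-1)$, call the sweep *free* and increase $\nu$ by one. Otherwise call it *limited*. Run the sweep.

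- If it fails, increase $m$ by one and go to Step 1 with the input still held.
- If it succeeds, is free, and $\nu$ is not a perfect square, replace $d$ by $d+\gamma=\kappa d$ and repeat Step 2.
- In every other case, go to Step 3.

***Step 3 (rest):*** Replace $d$ by $d+\gamma/2$ and transmit $u=0$. When $X$ reaches $e^{-d}$, go to Step 2.

A recovery or a rest may last forever. Every sweep starts with $X\le e^{-d}$. By (5), every recovery starts with $|x|,|u|\le E$. Thus Lemmas 2 and 3 apply.

**Remark 3.** Each rest costs an event. Among free sweeps, rests are taken only at square values of $\nu$, so that they do not affect the leading constant of $N(T)$.

## 4 Stability analysis

We first state what the controller achieves, and then prove the matching lower bound.

**Theorem 1.** *Let $n\ge2$ and let Assumptions 1 and 2 hold. Apply the controller of Section 3 to (1), with any $\lambda>0$ and any dwell profile $\ell$. For every initial state, the solution exists on $[0,\infty)$ and has no Zeno behavior. For each $R>0$ there is $C$, depending only on $n,\lambda,R$ and $L(\cdot)$, such that $|x(0)|\le R$ implies:*

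*(i) $|x(t)|+|u(t)|\le C|x(0)|e^{-\lambda t}$ for all $t\ge0$;*

*(ii) $t_{k+1}-t_k\ge C^{-1}e^{-\ell(t_k)}$ for all $k$;*

*(iii) $N(T)\le C\big(\log T+I(T)\big)$ for all $T\ge2$.*

*If $\ell\equiv\infty$, then in addition*
$$\limsup_{T\to\infty}\frac{N(T)}{\log T}\le\frac n{\log\kappa}. \tag{8}$$

*Proof:* We argue on the maximal interval of existence. By Lemma 3, the index $m$ never exceeds the uniform constant $m_*=m_0+2^n$. Call a maximal period with constant $m$ a *stage*. There are at most $m_*$ stages.

Estimate (i) follows from (3) in a recovery, from (5) in a sweep, and from $X\le1$ and $u=0$ in a rest.

Put $\Lambda=\lambda+2L(R)$. In a rest, $|\dot x|\le2L(R)|x|$, and $X$ has to grow by a factor of at least $e^{\gamma/2}$. Since $\gamma\ge1/p$,
$$\text{every rest lasts at least }\ \frac\gamma{2\Lambda}\ge\frac1{2p\Lambda}. \tag{9}$$
A pulse that starts at $t_k$ and is completed lasts at least $h$. By (4) and (7), $h\ge m_*^{-2p}e^{-\ell(t_k)}$. Every remaining finite hold ends at a trigger instant of a recovery, so it lasts at least $1/C_1$. This proves (ii).

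We now count the events of one stage in $[0,T]$.

*Recovery.* By (3), $X(t)\le m_*^{2p}C_1e^{-(t-t_*)}$. So $X\le e^{-1}$ after a uniformly bounded time. By the separation in Lemma 2, the recovery produces a uniformly bounded number of events.

*Free sweeps.* Suppose $J\ge2$ free sweeps of the stage start in $[0,T]$, and let $r=\lfloor\sqrt{J-1}\rfloor$. Free sweep number $r^2$ and its rest have been completed by time $T$. Among the preceding free sweeps, $r^2-r$ have a nonsquare index, and each of these multiplies $d$ by $\kappa$. Since $d$ never decreases within a stage, (9) gives
$$T\ge\frac{\kappa^{r^2-r}}{2p\Lambda}.$$
As $J\le(r+1)^2=(r^2-r)+3r+1$, we obtain
$$J\le\frac{\log T}{\log\kappa}+C\sqrt{\log T}. \tag{10}$$
These sweeps and their rests produce at most $nJ+\sqrt J$ events.

*Limited sweeps.* Suppose limited sweeps of the stage start at $a_1<\dots<a_Q\le T$, with $Q\ge2$. Each of the first $Q-1$ is followed by a complete rest. By (9),
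$$a_{q+1}-a_q\ge\frac{\ell(a_q)}{2p\Lambda}\qquad(q<Q).$$
In particular, $\ell(a_{Q-1})\le2p\Lambda T$. Hence at most $\log_2(2p\Lambda T)$ indices $q\le Q-2$ satisfy $\ell(a_{q+1})>2\ell(a_q)$. For each other $q\le Q-2$, the interval $[a_q,a_{q+1}]$ contributes at least $1/(4p\Lambda)$ to $I(T)$. Thus
$$Q\le2+\log_2(2p\Lambda T)+4p\Lambda I(T).$$
These sweeps and their rests produce at most $(n+1)Q$ events.

Summing over the stages proves (iii). In particular, a bounded time interval contains only finitely many events and changes of step. Together with (i) and Lemma 2, this gives existence on $[0,\infty)$.

If $\ell\equiv\infty$, there are no limited sweeps. The stages before the last contain finitely many events, so (10) yields (8). ∎

**Remark 4.** The adaptive index $m$ is bounded and eventually constant. The variables $d$ and $\nu$ may grow without bound: $e^{-d}$ is a shrinking threshold, and $\nu$ counts sweeps.

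For the lower bound it suffices to consider the linear plants
$$\dot x_1=\theta(t)x_1+x_2,\qquad \dot x_i=b_i(t)x_{i+1}\quad(2\le i\le n),\qquad \theta(t),b_i(t)\in[1-\delta,1+\delta], \tag{11}$$
where $\delta\in(0,1)$ may be arbitrarily small. The controller is allowed to know $\delta$ and the form of (11).

**Theorem 2.** *Let $n\ge2$ and $x(0)\ne0$, and take any controller in the sense of Section 2.2. There are parameter signals in (11), constant between consecutive events, with the following property. If the resulting solution is Zeno-free and $x,u$ are bounded, then for some $C$*
$$N(T)\ge\frac{2\log T}{\log\kappa}-C\qquad(T\ge2). \tag{12}$$
*If, in addition, $t_{k+1}-t_k\ge c_0e^{-\ell(t_k)}$ for a dwell profile $\ell$, some $c_0>0$ and all $k$, then $N(T)\ge I(T)/C'$ for some $C'>0$ and all $T$.*

The proof rests on a quantity that the parameters can keep from collapsing during a hold. For $v\in\mathbb R^{n+1}$, define
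$$M_0(v)=|v_1|,\qquad M_l(v)=|v_{l+1}|^{2^{1-l}}\prod_{j=1}^{l-1}|v_j|^{2^{-j}}\quad(1\le l\le n),\qquad F(v)=\max_{0\le l\le n}M_l(v).$$
Each $M_l$ is homogeneous of degree one, nondecreasing in every $|v_j|$, and at most $|v|$. If all entries are positive,
$$\frac{M_{l+1}(v)}{M_l(v)}=\Big(\frac{v_lv_{l+2}}{v_{l+1}^2}\Big)^{2^{-l}}\qquad(1\le l<n). \tag{13}$$

**Lemma 4.** *There is $c=c(n,\delta)\in(0,1)$ with the following property. For every $x(0)$ and every constant input $u$, there are constant parameters in (11) such that, for all $t>0$,*
$$F(x(t),u)\ge cF(x(0),u), \tag{14}$$
$$\max\{|x_1(t)|,|x_2(t)|\}\ge c\min(1,t)^{n-1}e^{t/2}|x(0)|. \tag{15}$$

*Proof:* Put $a=(x(0),u)$. We may assume $a\ne0$. For $\beta$ in the cube $\mathcal B=[1,1+\delta/3]^{n+1}$, take
$$\theta=\beta_1/\beta_2,\qquad b_i=\theta\beta_{i+1}/\beta_i .$$
These values lie in $[1-\delta,1+\delta]$, and $\theta\ge3/4$. In the variables $s=\theta t$ and $y_j=\beta_jx_j$, the plant becomes
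$$y_1'=y_1+y_2,\qquad y_i'=y_{i+1}\quad(2\le i\le n),\qquad y_{n+1}'=0,\qquad y_j(0)=\beta_ja_j .$$
Also $F(x,u)\ge F(y)/2$.

*Large $s$.* The sum $w=y_1+\dots+y_{n+1}$ satisfies $w'=w$. Let $c_1=\delta/12$. By varying a coordinate $\beta_j$ for which $|a_j|=|a|$, we see that $|w(0)|\ge c_1|a|$ on at least half of $\mathcal B$. For $j\ge2$ we have $|y_j(s)|\le2(1+s)^n|a|$. Hence, for these $\beta$ and some $s_0=s_0(n,\delta)\ge1$,
$$|y_1(s)|\ge\tfrac12c_1e^s|a|\qquad(s\ge s_0).$$
This gives (14) and (15) for $s\ge s_0$.

*Choice of $\beta$.* Put $\mu_i(s)=\max_{i\le j\le n+1}|a_j|s^{j-i}$. We have $y_i(s)=\sum_{j\ge i}\beta_ja_js^{j-i}/(j-i)!$ for $i\ge2$, and
$$y_1(s)=\beta_1a_1e^s+\sum_{j\ge2}\beta_ja_js^{j-1}\int_0^1\frac{e^{s(1-r)}r^{j-2}}{(j-2)!}\,dr .$$
Apply Lemma 1 to $y_1,\dots,y_n$, with a constant so small that the exceptional sets together cover less than half of $\mathcal B$. We obtain $c_2=c_2(n,\delta)\in(0,1)$ and a $\beta$ for which $|w(0)|\ge c_1|a|$ and
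$$\max\{|y_i(s)|,\ s|y_{i+1}(s)|\}\ge c_2\mu_i(s)\qquad(0<s\le s_0,\ 1\le i\le n). \tag{16}$$
Since $\mu_1(s)\ge\min(1,s)^{n-1}|x(0)|$, the case $i=1$ gives (15) for $s\le s_0$.

*Proof of (14) for $s\le s_0$.* Note that $\mu_j\ge|a_j|$, $\mu_j\ge s\mu_{j+1}$ and $|y_{n+1}|\ge\mu_{n+1}$. If $|y_j|\ge c_2\mu_j$ for all $j$, then $F(y)\ge c_2F(a)$.

Otherwise let $i\le n$ be the least index with $|y_i|<c_2\mu_i$. Define
$$v_j=\mu_j\quad(j\le i),\qquad v_j=\mu_is^{i-j}\quad(j>i).$$
Then $v_j>0$ and $v_j\ge\mu_j\ge|a_j|$ for all $j$. By the choice of $i$ and by (16),
$$|y_j|\ge c_2v_j\qquad\text{for } j<i\text{ and for } j=i+1. \tag{17}$$
The entries of $v$ form a geometric sequence from index $i$ on. By (13), $M_l(v)=M_i(v)$ for $l\ge i$. If $i\ge2$, then $v_{i-1}v_{i+1}\ge v_i^2$, so $M_{i-1}(v)\le M_i(v)$. If $i=1$, then $M_0(v)=sM_1(v)$. Finally, $M_i$ and the $M_l$ with $l\le i-2$ involve only the indices in (17). Therefore
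$$F(a)\le F(v)\le s_0\max_{l=i\text{ or }l\le i-2}M_l(v)\le\frac{s_0}{c_2}F(y).\qquad∎$$

*Proof of Theorem 2:* At each event $t_k$, choose the parameters given by Lemma 4 for $(x(t_k),u_k)$, and keep them until the next event. This is consistent because the controller is causal. If the events accumulate, extend the parameters by the value $1$ afterwards.

Suppose that the solution is Zeno-free and $|x|,|u|\le U$, with $U\ge1$. By (15) and induction, $x(t_k)\ne0$ and $h_k=t_{k+1}-t_k$ is finite for every $k$.

Write $F(x,u)=\max\{G(x),\,B(x)|u|^{1/p}\}$, where
$$G=\max_{0\le l\le n-1}M_l,\qquad B(x)=\prod_{j=1}^{n-1}|x_j|^{2^{-j}}$$
depend only on $x$. We first show that
$$G\ge B^\kappa. \tag{18}$$
Both sides are homogeneous of degree one, so we may assume $B>0$ and $G=1$. Put $\rho_l=2^l\sum_{j\le l}2^{-j}\log|x_j|$ for $0\le l\le n-1$. Then $\rho_0=0$, $\rho_1=\log M_0\le0$, and
$$\rho_{l+1}-2\rho_l+\rho_{l-1}=2^{l-1}\log M_l\le0\qquad(1\le l\le n-2).$$
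Hence $\rho_{n-1}\le0$. This means $B\le1$, which proves (18).

Let $G_k=G(x(t_k))$ and $B_k=B(x(t_k))$. By (15), $G_k>0$ for $k\ge1$. By (14),
$$\max\{G_{k+1},\,B_{k+1}|u_k|^{1/p}\}\ge c\max\{G_k,\,B_k|u_k|^{1/p}\}.$$
According to which term on the left is larger, each hold with $k\ge1$ is of one of two types:

- (I) $G_{k+1}\ge cG_k$;
- (II) $B_{k+1}\ge cB_k$ and $B_{k+1}\ge cG_k/U$.

Put $D_k=\log(U/G_k)\ge0$. Type (I) gives $D_{k+1}\le D_k+C$. By (18), type (II) gives $D_{k+1}\le\kappa D_k+C$. Two consecutive holds of type (II) give $B_{k+2}\ge c^2G_k/U$, and hence $D_{k+2}\le\kappa D_k+C$. In all four combinations, therefore,
$$D_{k+2}\le\kappa D_k+C,$$
so $D_k\le C\kappa^{k/2}$.

If $h_k\ge1$, then (15) gives $U\ge ce^{h_k/2}G_k$. Thus $h_k\le2D_k+C$ for all $k\ge1$, and $t_k\le C\kappa^{k/2}$. Since $t_{N(T)}>T$, this proves (12).

For the last assertion we may assume that $\ell$ is finite. Taking logarithms in (15), and using the dwell bound and $\ell\ge1$, we get
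$$\tfrac12h_k\le\log|x(t_{k+1})|-\log|x(t_k)|+C\ell(t_k).$$
Sum over the events with $t_k<t$. Since $x$ is bounded and the sum includes $t_0=0$,
$$t\le C'\sum_{t_k<t}\ell(t_k)\qquad(t>0).$$
Let $\omega$ be the measure with mass $\ell(t_k)$ at each $t_k$. We have shown that $C'\omega$ is at least Lebesgue measure on every initial interval of $[0,\infty)$. The superlevel sets of the nonincreasing function $\mathbf 1_{[0,T]}/\ell$ are such intervals. Integrating over the levels gives
$$I(T)\le C'\int_{[0,T]}\frac{d\omega}\ell=C'N(T).\qquad∎$$

**Corollary 1.** *Consider the controllers that are Zeno-free and keep $x$ and $u$ bounded for every initial state and every plant (1) of order $n\ge2$ satisfying Assumptions 1 and 2. Then*
$$\frac2{\log\kappa}\ \le\ \inf_{\text{controllers}}\ \sup_{\text{plants},\,x(0)}\ \limsup_{T\to\infty}\frac{N(T)}{\log T}\ \le\ \frac n{\log\kappa}.$$
*For $n=2$ both bounds equal $2/\log2$. Among those controllers that also respect a dwell profile $\ell$, the optimal worst-case order of $N(T)$ is $\log T+I(T)$.*

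*Proof:* The plants (11) satisfy both assumptions. Combine Theorems 1 and 2. ∎

**Remark 5.** For $n=2$, the plant (11) has the structure considered in [15]. For $n>2$, place it in the last two coordinates, take $\dot x_i=x_{i+1}$ for $i\le n-2$, and regard these integrators as part of the controller. The lower bounds $2\log_2T-C$ and $I(T)/C'$ therefore hold for that structure in every order.

**Remark 6.** Requiring piecewise continuous parameters does not improve a uniform bound such as Theorem 1(iii). The signal in Theorem 2 is piecewise constant unless the events accumulate. If they do, freezing it after $k$ events gives piecewise constant signals with arbitrarily many events in a fixed time interval. Note also that, by (15), no controller can guarantee to reach the origin of (11) with finitely many events.

## 5 Numerical example

The figures in this section are computed from the formulas above and are not simulation results. Consider
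$$\dot x_1=x_2+\theta(t)(x_1+x_1^2),\qquad \dot x_2=b(t)u,$$
where $\theta$ and $b$ are bounded, and $b$ has an unknown constant sign and is bounded away from zero. Here $p=\kappa=2$.

For $\ell\equiv\infty$, a sweep applies an input of size $m^2A_1$ until $x_1$ crosses zero. It then applies an input of size $E(t_\circ)/m$ until $x_2$ crosses zero. Both pulses respect the minimum hold $h$. Counted from the end of the last recovery, and as long as the rests are finite, the schedule is as follows.

| Rest | Sweeps completed | Events so far | Rest lasts at least |
|---|---|---|---|
| 1 | 1 | 3 | $0.5/\Lambda$ |
| 2 | 4 | 10 | $3/\Lambda$ |
| 3 | 9 | 21 | $72/\Lambda$ |
| 4 | 16 | 36 | $6912/\Lambda$ |

These long rests are paid for with very short pulses. A finite dwell profile limits how short the pulses can be, and Corollary 1 gives the cost.

| Required inter-event time, up to a constant factor | Optimal worst-case order of $N(T)$ |
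|---|---|
| $1$ | $T$ |
| $1/(1+t)$ | $T/\log T$ |
| $\exp(-(1+t)^\alpha)$, $0<\alpha<1$ | $T^{1-\alpha}$ |
| $e^{-t}$, or no requirement | $\log T$ |

## 6 Concluding remarks

Under Assumptions 1 and 2, one event-triggered controller regulates all strict-feedback plants of a given order $n\ge2$ at a prescribed exponential rate. It needs no regressors, bounds or control directions. Its number of events has the optimal worst-case order for every dwell profile. Without a dwell requirement this order is logarithmic, and for $n=2$ the leading constant is optimal as well.

For $n\ge3$, a factor $n/2$ remains between our bounds on that constant. The exponential growth of the lower bound with $n$ uses uncertain virtual control coefficients, and the constant may be smaller when they are known. The analysis also assumes exact measurements, no delay and no persistent disturbance. The optimal event count without these idealizations is left open.
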